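# Realizable Relational Marginals: Estimation at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational marginal problem has a solution only when its marginals are *realizable* on the target domain. Kuželka, Wang, Davis and Schockaert obtained realizable estimates of width-$k$ marginals from $m$ sampled constants with expected error $O(\sqrt{k/m}+k^2/m)$. We improve this bound and determine the optimal one. First, for $l$ formulas and a population of $N$ constants, we give estimates that are realizable on every domain size and have expected error $O(\sqrt{(k/m)\log(e+lk/m)}+k^2/N)$. Second, we show that for large populations and $l=o(m/k)$, the cost of realizability is of smaller order than $\sqrt{k/m}$. Third, we prove that for large domains the better of the old and new rates is minimax optimal, jointly in $k$, $l$, $m$ and $N$.

## Introduction

Statistical relational models such as Markov logic networks (MLNs, Richardson and Domingos 2006) are often trained on a small part of a network and then applied to a much larger domain. Their weights do not in general transfer between domain sizes (Shalizi and Rinaldo 2013). Kuželka et al. (2018a) proposed to transfer *relational marginals* instead: one estimates how often each formula holds in small fragments, and then finds the maximum-entropy distribution with these statistics on the target domain.

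For this to work, some distribution on the target domain must have the estimated statistics. The frequencies observed in the sample may fail this test. Kuželka et al. therefore *expand* the sample by duplicating its constants. Their main result bounds the expected error, for fragments of size $k$ and a sample of size $m$, by

$$1-\left(\frac{m-k+1}{m}\right)^{k-1}+\sqrt{\frac{1+2\log 2}{4\lfloor m/k\rfloor}}.\tag{1}$$

The second term is the sampling error, which has since been sharpened (Ai, Kuželka, and Wang 2022; 2023; Ai et al. 2026). The first term is the price paid for realizability. It is small only when $m\gg k^2$, whereas the sampling error is small as soon as $m\gg k$.

In this paper we determine how much of this price has to be paid. We consider three questions:

1. What is lost by expanding the sample, and what can be done instead? (Section *Realizability*)
2. How accurate can realizable estimates be? (Section *Estimation*)
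3. When does realizability force a larger error on every estimator? (Section *Lower Bounds*)

*All propositions are proved in the two appendices.*

## Preliminaries

We follow the setting of Kuželka et al. (2018a). The language is function-free, has equality, and has finitely many predicates. An *example* $\Gamma=(\mathcal A,\mathcal C)$ consists of a finite set of constants $\mathcal C$ and the set $\mathcal A$ of true ground atoms over it. Its size is $|\mathcal C|$, and $\Gamma\langle\mathcal S\rangle$ is its restriction to $\mathcal S\subseteq\mathcal C$.

Fix a width $k$ and a list $\Phi=(\alpha_1,\dots,\alpha_l)$ of closed, constant-free formulas. For $\Gamma$ of size at least $k$, the vector of marginals $S(\Gamma)\in[0,1]^l$ is defined in one of two ways.

- In **Model A**, $S_j(\Gamma)$ is the fraction of $k$-element sets $\mathcal S$ with $\Gamma\langle\mathcal S\rangle\models\alpha_j$.
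- In **Model B**, which corresponds to MLNs, $\alpha_j$ is the universal closure of a quantifier-free formula with at most $k$ variables. Then $S_j(\Gamma)$ is the fraction of its injective groundings that are true.

In both models $S$ is invariant under isomorphism, and $S(\Gamma)$ is the average of $S(\Gamma\langle\mathcal S\rangle)$ over all $k$-element sets $\mathcal S$. All our results hold for both.

**Definition 1 (Realizable marginals).** For $n\ge k$, the *relational marginal polytope* $\mathcal P_n$ is the convex hull of the vectors $S(\Gamma)$ with $\Gamma$ of size $n$. Its points are called *realizable* on domain size $n$. We put $\mathcal P_\infty=\bigcap_n\mathcal P_n$.

As in (1), there are no hard rules. We do not assume that $\mathcal P_n$ is full-dimensional.

The ground truth is an unknown example $\aleph=(\mathcal A_\aleph,\mathcal C_\aleph)$ of size $N$. We observe $\Upsilon=\aleph\langle\mathcal C_\Upsilon\rangle$, where $\mathcal C_\Upsilon$ is a uniformly random $m$-element subset of $\mathcal C_\aleph$ and $k\le m\le N$. The task is to estimate $S(\aleph)$ by a point of $\mathcal P_n$. We write

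$$s=\frac mk,\qquad \gamma(t)=1-\prod_{i=1}^{k-1}\Big(1-\frac it\Big)\le\frac{k^2}{2t}\quad(t\ge k).$$

Thus $s$ is the effective sample size, and $\gamma(t)$ is the probability of a repetition among $k$ uniform draws from $t$ objects. Logarithms are natural.

For the sampling error we use Theorem 6 of Ai et al. (2026), which gives, for every $j$ and every real $\lambda$,

$$\mathbb E\exp\big(\lambda(S_j(\Upsilon)-S_j(\aleph))\big)\le e^{\lambda^2/(8s)}.\tag{2}$$

In particular, $\mathbb E|S_j(\Upsilon)-S_j(\aleph)|\le 1/(2\sqrt s)$. The earlier version with $\lfloor s\rfloor$ in place of $s$ (Kuželka et al. 2018b) would change only our constants.

## Realizability

The $q$-level expansion of an example replaces each constant by $q$ copies. The first term of (1) reflects a real bias of this construction.

**Example 1.** Let $\aleph$ be a complete directed graph without loops, and take $\alpha=\forall X,Y: X=Y\vee e(X,Y)$ in Model A. Then $S(\aleph)=S(\Upsilon)=1$, which is realizable on every domain. In an expansion of $\Upsilon$ with $q\ge2$, copies of the same constant are not adjacent. The estimate is therefore

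$$\prod_{i=1}^{k-1}\frac{1-i/m}{1-i/(qm)}\le e^{-k(k-1)/(4m)},$$

and the error tends to $1$ when $k^2/m\to\infty$.

A better rate thus needs a different estimator. We change the observed marginals as little as possible.

**Definition 2 (Projection estimator).** For $k\le n\le\infty$, let $\widehat\theta$ be any point of $\mathcal P_n$ nearest to $S(\Upsilon)$ in the maximum norm. Its *expected adjustment* is $\mathrm{Adj}=\mathbb E\|\widehat\theta-S(\Upsilon)\|_\infty$.

The estimator does not need to know $N$. If a strictly positive model is required, as in the duality theorem of Kuželka et al. (2018a), one can mix in the uniform distribution with an arbitrarily small weight.

The following benchmark records what known results immediately give for this estimator.

**Proposition 1.** *We have $\mathrm{Adj}\le\gamma(m)$ and $\mathrm{Adj}\le\gamma(N)+\sqrt{\log(2l)/(2s)}$. If $n\le N$, the term $\gamma(N)$ can be omitted.*

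The second bound avoids $k^2/m$ by using a realizable point near the truth as a candidate. It is never of smaller order than $s^{-1/2}$, and it loses a factor $\sqrt{\log l}$ that is absent from (1).

## Estimation

Our main result finds better candidates. Define

$$\Psi(l,s)=\begin{cases}7\sqrt{l\log(es/l)}\,/\,s,& l\le s,\\[2pt] 154\sqrt{\log(el/s)/s},& l>s.\end{cases}$$

**Proposition 2.** *For every $\Phi$, every $\aleph$, all $k\le m\le N$ and all $k\le n\le\infty$, we have $\mathrm{Adj}\le\gamma(N)+\Psi(l,s)$. Consequently, for every $j$,*

$$\mathbb E\big|\widehat\theta_j-S_j(\aleph)\big|\le\frac12\sqrt{\frac km}+\min\Big\{\gamma(m),\ \gamma(N)+\Psi\Big(l,\frac mk\Big)\Big\}.\tag{3}$$

For the same $k$ and $m$, the bound (3) is always smaller than (1). For a large population it has three consequences.

- If $l\le m/k$, the error is $O(\sqrt{k/m})$, with no $k^2/m$ term and no logarithm.
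- If $l=o(m/k)$, the expected adjustment is $o(\sqrt{k/m})$, simultaneously over all formulas.
- Error $\epsilon$ is reached with $m=O(k\epsilon^{-2}\log(e+l\epsilon^2))$ constants. The bound (1) requires order $k\epsilon^{-2}+k^2\epsilon^{-1}$.

**Example 2.** Let $k=m^{1/2}$, $l=m^{1/4}$ and $N\ge m^2$. The bound (1) does not tend to zero. Proposition 1 gives error $O(m^{-1/4}\sqrt{\log m})$, and Proposition 2 gives $(\frac12+o(1))m^{-1/4}$.

The proof rounds the linear parts of the observed marginals, which produces a summary $T$ of small entropy $H(T)$. Given $T$ and a suitable initial part of the sample, any $k$ of the remaining constants are on average within $2\sqrt{H(T)}/s$ of being independent. Independent draws can be continued indefinitely, so their marginals are realizable on every domain.

## Lower Bounds

In this section we show that the dependence on $l$ in (3), including the threshold $l\approx m/k$, belongs to the problem itself.

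**Definition 3 (Minimax error).** For either model, let

$$R=\sup_\Phi\ \inf_{\widetilde\theta}\ \sup_\aleph\ \max_{j\le l}\ \mathbb E\big|\widetilde\theta_j-S_j(\aleph)\big|.$$

Here $\Phi$ ranges over lists of $l$ formulas in arbitrary finite languages, and $\aleph$ over examples of size $N$. The estimator $\widetilde\theta$ is any possibly randomized function of $\Upsilon$ with values in $\mathcal P_n$. It may depend on $\Phi$, $n$ and $N$.

The maximum over $j$ is outside the expectation, as in (1). Without realizability the error would thus be at most $\frac12\sqrt{k/m}$ for every $l$.

**Proposition 3.** *There are absolute constants $c,C>0$ such that, whenever $N\ge256m$ and $2\min\{N,k\sqrt{km}\}\le n<\infty$, we have $c\varrho\le R\le C\varrho$, where*

$$\varrho=\min\left\{1,\ \ \sqrt{\frac km}+\frac{k^2}m,\ \ \sqrt{\frac km\log\Big(e+\frac{lk}m\Big)}+\frac{k^2}N\right\}.$$

*The projection estimator attains the upper bound. The lower bound already holds for universally quantified formulas over unary predicates and equality.*

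Suppose that $k^2/N$ is negligible. If $k^3\le m$, the rate in (1) was already optimal. For larger widths there are three regimes. Up to about $m/k$ formulas, realizability costs at most a constant factor. Beyond that it costs a factor $\sqrt{\log(e+lk/m)}$, until the error reaches the order of (1). For $k^2\le m$, this happens only when $\log(lk/m)$ is of order $k^3/m$.

## Related Work

The learning setting, the polytopes and the bound (1) are due to Kuželka et al. (2018a). Later work on the unadjusted frequencies gave tail bounds (Kuželka et al. 2018b), VC bounds (Kuželka, Wang, and Schockaert 2018), Bernstein and Serfling inequalities (Ai, Kuželka, and Wang 2022; 2023), and removed the floor from $\lfloor m/k\rfloor$ (Ai et al. 2026). These bounds do not impose realizability, and Proposition 1 is a routine consequence of them. We are not aware of earlier versions of Propositions 2 and 3.

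Kuželka and Wang (2020) showed that relational marginal polytopes can be constructed in time polynomial in the domain size when the partition function is domain-liftable. They also gave a conditional hardness result for membership in general. Our estimator is a linear program over such a polytope, so it can be much more expensive than an expansion. Mittal et al. (2019) and Chen, Weitkämper, and Malhotra (2024) approach changes of domain size through MLN weights. Sample amplification (Axelrod et al. 2020) also enlarges a sample, but requires the result to pass all tests.

Several ideas in our proofs are borrowed. The term $\gamma$ is the birthday bound of finite de Finetti theorems (Diaconis and Freedman 1980). Bounding the entropy of rounded linear forms is the method of Spencer (1985), where a similar logarithm appears. Conditioning an independent sample on a symmetric event goes back to Csiszár (1984). Revealing coordinates to reduce dependence is known as correlation rounding (Raghavendra and Tan 2012), and was used for de Finetti theorems by Brandão and Harrow (2013) and Berta, Gavalakis, and Kontoyiannis (2023). Our auxiliary moment bound starts from Hoeffding (1948); see Minsker (2022) for related bounds of growing order. The lower bound uses the second-moment method for likelihood ratios (Ingster and Suslina 2003).

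## Conclusions

We have determined, up to absolute constants, the optimal error of relational marginal estimates that must be realizable on a large domain. For lists of moderate length, the required sample size is linear in the width. The upper bounds hold for all domain sizes, but we have not matched them outside the range of Proposition 3. Our hard instances also use languages that grow with the parameters. The optimal rates for a fixed language, under hard rules, or for computationally efficient estimators remain to be determined.

## Appendix: Proofs of the Upper Bounds

Let $d(y)$ be the distance from $y$ to $\mathcal P_n$ in the maximum norm, so that $\mathrm{Adj}=\mathbb E\,d(S(\Upsilon))$. The function $d$ is convex, $1$-Lipschitz, and at most $1$ on $[0,1]^l$.

Given $\Gamma=(\mathcal A,\mathcal C)$ and $x\in\mathcal C^t$, let $\Gamma_x$ be the example on $\{1,\dots,t\}$ in which $p(i_1,\dots,i_a)$ holds exactly when $p(x_{i_1},\dots,x_{i_a})\in\mathcal A$. The *kernel* of $\Gamma$ is the symmetric function $f(x)=S(\Gamma_x)$ on $\mathcal C^k$. For $t\ge k$, the vector $S(\Gamma_x)$ is the *U-statistic* of $f$ on $x$, that is, the average of $f$ over all choices of $k$ distinct positions. For a distribution $\nu$ on $\mathcal C$, put $F(\nu)=\int f\,d\nu^{\otimes k}$.

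The first two lemmas adapt the expansion and coupling arguments of Kuželka et al. (2018a).

**Lemma 1.** *Every $F(\nu)$ lies in $\mathcal P_\infty$. If $\nu$ is uniform and $|\mathcal C|\ge k$, then $\|F(\nu)-S(\Gamma)\|_\infty\le\gamma(|\mathcal C|)$.*

*Proof.* For any $t\ge k$ and $Y\sim\nu^{\otimes t}$, we have $F(\nu)=\mathbb E\,S(\Gamma_Y)\in\mathcal P_t$. In the uniform case, $k$ draws are distinct with probability $1-\gamma(|\mathcal C|)$, and the conditional mean of $f$ on this event is $S(\Gamma)$. ∎

**Proof of Proposition 1.** Lemma 1 gives $d(S(\Upsilon))\le\gamma(m)$ and $d(S(\aleph))\le\gamma(N)$. If $n\le N$, then $d(S(\aleph))=0$, because $S(\aleph)$ is the average of $S$ over the fragments of size $n$. By (2) and Jensen's inequality, for all $\lambda>0$,

$$\mathbb E\|S(\Upsilon)-S(\aleph)\|_\infty\le\frac{\log(2l)}\lambda+\frac\lambda{8s}.$$

Optimize over $\lambda$ and use that $d$ is $1$-Lipschitz. ∎

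From now on, $X=(X_1,\dots,X_m)$ consists of independent uniform draws from $\mathcal C_\aleph$, $f$ is the kernel of $\aleph$, and $U=S(\aleph_X)$.

**Lemma 2.** $\mathrm{Adj}\le\gamma(N)+\mathbb E\,d(U)$.

*Proof.* Draw $Z_1,\dots,Z_m$ independently and uniformly from $\{1,\dots,N\}$, independently of $\mathcal C_\Upsilon$. Choose a uniform injection $\iota$ from the set of their values into $\mathcal C_\Upsilon$, and set $X_i=\iota(Z_i)$. Given only $Z$, the map $\iota$ is a uniform injection into $\mathcal C_\aleph$. Hence $X$ has the required law.

Given $\mathcal C_\Upsilon$, any $k$ entries of $X$ are distinct with probability $1-\gamma(N)$, and they then form a uniform $k$-subset of $\mathcal C_\Upsilon$. Thus $\|\mathbb E[U\mid\mathcal C_\Upsilon]-S(\Upsilon)\|_\infty\le\gamma(N)$. Convexity of $d$ finishes the proof. ∎

Let $\theta=\mathbb EU$ and $h(x)=\mathbb Ef(x,X_2,\dots,X_k)-\theta$. We split $U$ into its mean, a linear part and a remainder:

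$$U=\theta+L+W,\qquad L=\frac km\sum_{i=1}^m h(X_i).$$

The next lemma holds for any i.i.d. sample of size $m\ge k$ and any symmetric kernel with coordinates in $[0,1]$.

**Lemma 3.** *For each $j$, both $\operatorname{Var}U_j$ and $\mathbb EL_j^2$ are at most $k/(4m)$. Moreover, $\|W_j\|_{L^2}\le k/(2m)$ and $\|W_j\|_{L^4}\le36k/m$.*

*Proof.* We drop the index $j$. For $r\le k$, let $f^{(r)}$ be $f-\theta$ with all but $r$ arguments integrated out, and let $U^{(r)}$ be its U-statistic on $X$. Then $W=U^{(k)}-kU^{(1)}$.

By Hoeffding (1948), there are $\sigma_1,\dots,\sigma_k\ge0$ with

$$\mathbb E(f^{(r)})^2=\sum_{i=1}^r\binom ri\sigma_i,\qquad \operatorname{Var}U=\sum_{i=1}^k\binom ki^2\binom mi^{-1}\sigma_i.$$

In the last sum, the first term is $\mathbb EL^2$ and the others add up to $\mathbb EW^2$. We have $\operatorname{Var}f\le1/4$, and $\binom ai/\binom bi\le(a/b)^i$ for $i\le a\le b$. This gives the three second-moment bounds, and also $\mathbb E(f^{(r)})^2\le r/(4k)$.

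For the fourth moment, let $2\le r\le k$, $a=\lfloor r/2\rfloor$ and $b=r-a$. For tuples $x,y$ of lengths $a,b$, put

$$g(x,y)=f^{(r)}(x,y)-f^{(a)}(x)-f^{(b)}(y).$$

This function has mean zero in $x$ and in $y$ separately. Also $|g|\le2$ and $\mathbb Eg^2\le r/(4k)$, so $\mathbb Eg^4\le r/k$.

Let $q=\lfloor m/r\rfloor\ge m/(2r)$. Take disjoint blocks of sample positions, giving tuples $A_1,\dots,A_q$ of length $a$ and $B_1,\dots,B_q$ of length $b$. Set $G=q^{-2}\sum_{i,i'}g(A_i,B_{i'})$.

For independent centered Euclidean vectors $\xi_i$, expanding the fourth power gives $\mathbb E|\sum\xi_i|^4\le3\,\mathbb E(\sum|\xi_i|^2)^2$. Apply this first to the scalars $\sum_i g(A_i,B_{i'})$ given the $A$'s, and then to the vectors $(g(A_i,B_{i'}))_{i'}$ given the $B$'s. We obtain

$$\mathbb EG^4\le 9q^{-8}\,\mathbb E\Big(\sum_{i,i'}g(A_i,B_{i'})^2\Big)^2\le9q^{-4}\,\frac rk.$$

The average of $G$ over all permutations of the sample is $U^{(r)}-U^{(a)}-U^{(b)}$. Hence

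$$\|U^{(r)}-U^{(a)}-U^{(b)}\|_{L^4}\le2\sqrt3\,\frac km\Big(\frac rk\Big)^{5/4}.$$

Since $a,b\le2r/3$, we have $a^{5/4}+b^{5/4}\le(2/3)^{1/4}r^{5/4}$. Also $36(2/3)^{1/4}+2\sqrt3<36$. Induction on $r$ now gives $\|U^{(r)}-rU^{(1)}\|_{L^4}\le36(k/m)(r/k)^{5/4}$. Take $r=k$. ∎

**Lemma 4.** *Let $s\ge2$ and let $T$ be a symmetric function of $X$. There is a deterministic $t\le m/2$ such that the U-statistic $U'$ of $f$ on $(X_{t+1},\dots,X_m)$ satisfies*

$$\mathbb E\,d\big(\mathbb E[U'\mid\mathcal F]\big)\le\frac{2\sqrt{H(T)}}s,\qquad\text{where }\mathcal F=\sigma(T,X_1,\dots,X_t).$$

*Proof.* Put $a_i=H(X_i)-H(X_i\mid T,X_{<i})\ge0$. By independence and the chain rule, $\sum_i a_i=H(T)$. The sequence is nondecreasing, because the symmetry of $T$ gives

$$H(X_{i+1}\mid T,X_{\le i})\le H(X_{i+1}\mid T,X_{<i})=H(X_i\mid T,X_{<i}).$$

Let $b=\lfloor s/2\rfloor\ge s/4$. As $bk\le m/2$, monotonicity gives $a_{bk}\le2H(T)/m$. The $b$ differences $a_{t+k}-a_{t+1}$ for $t=0,k,\dots,(b-1)k$ add up to at most $a_{bk}$. We can therefore choose such a $t$ with

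$$k(a_{t+k}-a_{t+1})\le8H(T)/s^2.$$

Given $\mathcal F$, the remaining entries of $X$ are exchangeable. Let $\nu$ be the conditional law of one of them, and $\mu$ the conditional law of $k$ of them. Then $\mathbb E[U'\mid\mathcal F]=\int f\,d\mu$. By the chain rule,

$$\mathbb E\,\mathrm{KL}(\mu\,\|\,\nu^{\otimes k})=\sum_{i=1}^k(a_{t+i}-a_{t+1})\le8H(T)/s^2.$$

Lemma 1 gives $F(\nu)\in\mathcal P_n$. Pinsker's inequality gives $\|\int f\,d\mu-F(\nu)\|_\infty\le\sqrt{\mathrm{KL}(\mu\|\nu^{\otimes k})/2}$. Take expectations and apply Jensen's inequality. ∎

**Lemma 5.** *Let $s\ge2$ and $\tau>0$. Let $T_j$ be the integer nearest to $L_j/\tau$, with ties rounded up, and let $T=(T_1,\dots,T_l)$. Then*

$$\mathbb E\,d(U)\le2\tau+\frac{2\sqrt{H(T)}}s+\frac{2\min\{\sqrt l,\,72\,l^{1/4}\}}s.$$

*Proof.* Take $t$, $U'$ and $\mathcal F$ from Lemma 4. The vector $U$ is the average of the U-statistics of all subsamples of size $m-t$, and each of these has the law of $U'$. By convexity, $\mathbb E\,d(U)\le\mathbb E\,d(U')$.

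Write $U'=\theta+L'+W'$ for the decomposition on the shorter sample. Then

$$L'=\frac m{m-t}\Big(L-\frac km\sum_{i\le t}h(X_i)\Big).$$

Given $\mathcal F$, each $L_j$ lies in a known interval of length $\tau$, so each $L'_j$ lies in a known interval of length at most $2\tau$. Therefore

$$\mathbb E\big\|U'-\mathbb E[U'\mid\mathcal F]\big\|_\infty\le2\tau+2\,\mathbb E\|W'\|_\infty.$$

Finally, $\mathbb E\|W'\|_\infty\le l^{1/p}\max_j\|W'_j\|_{L^p}$. Use Lemma 3 for $p=2$ and $p=4$ with sample size $m-t\ge m/2$, and add the bound of Lemma 4. ∎

**Proof of Proposition 2.** It suffices to bound $\mathrm{Adj}$, since (3) then follows from (2) and Proposition 1. We may assume $\Psi(l,s)<1$, which implies $s\ge2$.

Suppose $\mathbb E|T_j|\le y$ with $y>0$. Entropy is at most cross-entropy with the distribution on $\mathbb Z$ proportional to $(y/(1+y))^{|i|}$. Together with $\log(1+x)\le\min\{x,\sqrt x\}$, this gives

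$$H(T_j)\le\log(1+2y)+y\log(1+1/y)\le\min\big\{1+\log(1+2y),\ (1+\sqrt2)\sqrt y\big\}.\tag{4}$$

Also $|T_j|\le(2|L_j|/\tau)\,\mathbf 1(|L_j|\ge\tau/2)$. By Cauchy–Schwarz and Lemma 3,

$$\mathbb E|T_j|\le\frac{\sqrt{\Pr[|L_j|\ge\tau/2]}}{\tau\sqrt s}.\tag{5}$$

We use $H(T)\le\sum_jH(T_j)$ and distinguish three cases.

*Case $l\le s$.* Take $\tau=\sqrt l/s$. By (5), we may use $y=\sqrt{s/l}$ in (4), which gives

$$H(T)\le l\big(1+\log3+\tfrac12\log(s/l)\big)\le\tfrac94\,l\log(es/l).$$

Lemma 5 yields $\mathbb E\,d(U)\le(2+3+2)\sqrt{l\log(es/l)}/s$. Apply Lemma 2.

*Case $s<l\le s^2$.* Put $\psi=\sqrt{\log(el/s)/s}$, so that $s^{-1/2}\le\psi<1/4$, and take $\tau=4\psi$. The summands of $L_j$ are centered, bounded by $1/s$, and have total variance at most $1/(4s)$. Bernstein's inequality gives

$$\Pr[|L_j|\ge2\psi]\le2e^{-4s\psi^2}=2\big(s/(el)\big)^4.$$

We may thus use $y=(s/(el))^2$, and obtain $H(T)\le(1+\sqrt2)s/e\le s$. Lemma 5 yields $\mathbb E\,d(U)\le8\psi+146s^{-1/2}\le154\psi$. Apply Lemma 2.

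*Case $l>s^2$.* Here $\log(2l)\le2\log(el/s)$, so Proposition 1 suffices. ∎

## Appendix: Proof of the Lower Bound

In this appendix, $c$ and $C$ denote positive absolute constants that may change from line to line.

Take unary predicates $p_x$, indexed by a finite ordered set $D$. The *label* of a constant is the first $x$ for which $p_x$ holds, or $0$ if there is none. Labels are definable without quantifiers. For a set $B$ of labels, define

$$\alpha_B=\forall V_1,\dots,V_k:\ \bigwedge_i\mathrm{lab}(V_i)\notin B,$$

$$\beta_B=\forall V_1,\dots,V_k:\ \bigwedge_{i<i'}\big(V_i=V_{i'}\ \vee\ \mathrm{lab}(V_i)\ne\mathrm{lab}(V_{i'})\ \vee\ \mathrm{lab}(V_i)\notin B\big).$$

In both models, the marginal of $\alpha_B$ is the fraction of $k$-sets with no label from $B$. The marginal of $\beta_B$ is the fraction in which no label from $B$ is repeated. For such a formula $\alpha$ and a distribution $\nu$ on labels, let $F_\alpha(\nu)$ be the corresponding probability for $k$ independent labels. A list with fewer than $l$ formulas can be padded by repetition.

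**Lemma 6.** *Fix at most $l$ such formulas and any $R'>R$. There is a map $\bar\theta$ from label sequences of length $m$ to $\mathcal P_n$ such that, for every label distribution $\nu$ and every formula $\alpha$ of the list,*

$$\mathbb E_{X\sim\nu^{\otimes m}}\big|\bar\theta_\alpha(X)-F_\alpha(\nu)\big|\le R'+\tfrac12\sqrt{k/N}.$$

*Proof.* Take an estimator $\widetilde\theta$ with worst-case error at most $R'$. Build $\aleph$ on $\{1,\dots,N\}$ with independent labels from $\nu$, letting each constant satisfy only the predicate of its label. List the sampled labels in increasing order of their constants, as $X$. Then $X\sim\nu^{\otimes m}$, and the law of $\Upsilon$ given $X$ does not depend on $\nu$. Set $\bar\theta(X)=\mathbb E[\widetilde\theta\mid X]\in\mathcal P_n$. Lemma 3 gives $\mathbb E|S_\alpha(\aleph)-F_\alpha(\nu)|\le\frac12\sqrt{k/N}$. The triangle and Jensen inequalities finish the proof. ∎

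**Lemma 7.** *If $N\ge256m$, then $R\ge s^{-1/2}/100$. If $n\ge2N$, then $R\ge\gamma(2N)$.*

*Proof.* For the first claim, use $D=\{1\}$ and the formula $\alpha_D$. Let label $1$ have probability $p=1/(2k)$ or $(1-\delta)p$, where $\delta=1/\sqrt{2s}$. The two values of $F$ differ by at least $k\delta p(1-p)^{k-1}\ge\delta/4$. The divergence of the second sample law from the first is at most $m\delta^2p/(1-p)\le1/2$, so their total variation distance is at most $1/2$. Every estimator therefore has expected error at least $\delta/16$ under one of them. Lemma 6 gives $R\ge(\frac1{16\sqrt2}-\frac1{32})s^{-1/2}$.

For the second claim, let $B$ be the set of all labels, with $|B|=N$, and use $\beta_B$. If $\aleph$ uses each label once, its marginal is $1$. By Maclaurin's inequality for the label counts, every example of size $n\ge2N$ has marginal at most

$$\frac{\binom Nk(n/N)^k}{\binom nk}=\prod_{i=1}^{k-1}\frac{1-i/N}{1-i/n}\le1-\gamma(2N).$$

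The same bound holds for every point of $\mathcal P_n$. ∎

The main construction has many formulas $\alpha_B$, one of which has an unusually large marginal. The sample is too small to identify it, so an accurate estimator must raise the marginals of many candidates at once. Doing so requires an uneven distribution of labels, which a single formula $\beta_D$ detects.

**Lemma 8.** *There is an absolute constant $K\ge1$ with the following property. If an integer $r$ satisfies $K\sqrt s\le r\le\min\{k-1,s\}$ and $l\ge se^{3r^2/s}$, then*

$$\varepsilon:=R+s^{-1/2}+\gamma(n)\ge c\,r/s.$$

*Proof.* Let $\eta\in(0,1/2]$ be a small absolute constant, to be chosen at the end. No constant $C$ below depends on it. Choose $K\ge1$ with $e^{K^2}\ge\eta^{-2}+2$, and put

$$\delta=\eta r/s,\qquad\rho=\eta\delta,\qquad J=l-r-1\ge\eta^{-2}se^{2r^2/s}.$$

Note that $1/k\le1/r\le\varepsilon$.

*Step 1: the formulas.* Let $D=\{1,\dots,r\}^2$, and call the sets $\{i\}\times\{1,\dots,r\}$ its *rows*. Let $B_1,\dots,B_J\subseteq D$ be the graphs of independent uniformly random maps from $\{1,\dots,r\}$ to itself. With $I_{jj'}=|B_j\cap B_{j'}|$, put

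$$A_1=J^{-2}\sum_{j,j'}I_{jj'}\big(e^{\rho(I_{jj'}+1)}-1\big),\qquad A_2=J^{-2}\sum_{j,j'}I_{jj'}^2\,e^{\rho(I_{jj'}+1)}.$$

Since $\rho(r+1)\le r^2/s$, the diagonal terms contribute at most $re^{r^2/s}/J\le\rho$ to $A_1$, and at most $r^2e^{r^2/s}/J\le1$ to $A_2$. For $j\ne j'$, the variable $I_{jj'}$ is binomial with parameters $r$ and $1/r$, so $\mathbb Ee^{3I_{jj'}}\le C$. Using $e^{\rho x}-1\le\rho e^x$ for $x\ge0$, we get $\mathbb E[A_1/\rho+A_2]\le C$.

Fix sets with $A_1\le C\rho$ and $A_2\le C$. Our list consists of $\beta_D$ and the formulas $\alpha_B$, where $B$ is a row or one of the $B_j$. It has length $l$.

*Step 2: the hypotheses.* Let $\nu_0(x)=1/(2r(k-1))$ for $x\in D$, so that $\nu_0(0)\ge1/2$. Obtain $\nu_j$ by multiplying the masses in $B_j$ by $1-\delta$ and moving the removed mass to $0$. Write $\mathbb E_j$ for expectation under $X\sim\nu_j^{\otimes m}$, and $\Lambda_j(X)$ for the likelihood ratio against $\nu_0^{\otimes m}$. Since $r\le k-1$, $2(k-1)\ge k$ and $s\delta^2/r=\rho$,

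$$\mathbb E_0\Lambda_j\Lambda_{j'}=\Big(1+\frac{\delta^2I_{jj'}}{2r(k-1)}+\frac{\delta^2}{4(k-1)^2\nu_0(0)}\Big)^m\le e^{\rho(I_{jj'}+1)}.$$

Define a random vector and a random matrix by

$$v=\frac1J\sum_{j=1}^J(\Lambda_j-1)\mathbf 1_{B_j},\qquad M=\frac1J\sum_{j=1}^J\Lambda_j\mathbf 1_{B_j}\mathbf 1_{B_j}^{\top}.$$

With $|\cdot|$ denoting the Euclidean and Frobenius norms,

$$\mathbb E_0|v|^2\le A_1\le C\rho,\qquad\mathbb E_0|M|^2\le A_2\le C.\tag{6}$$

*Step 3: the estimator as a mixture.* Apply Lemma 6 with $R'=R+\frac12s^{-1/2}$. Write $\bar\theta(X)$ as a convex combination of marginal vectors of examples of size $n$. Replace each example by its empirical label distribution, which costs at most $\gamma(n)$ by Lemma 1. This gives a finitely supported distribution $\pi_X$ over label distributions.

For a function $\phi$ of a label distribution, write $\langle\phi\rangle=\int\phi\,d\pi_X$. Then, for every formula $\alpha$ of the list and $0\le j\le J$,

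$$\mathbb E_j\big|\langle F_\alpha\rangle-F_\alpha(\nu_j)\big|\le\varepsilon.\tag{7}$$

For an arbitrary label distribution $\nu$, for $x\in D$ and for $B\subseteq D$ with $|B|=r$, define

$$u_x=(k-1)\nu(x),\qquad\Delta_x=u_x-\frac1{2r},\qquad z=\min\{1,|\Delta|^2\},\qquad w_B=e^{-\Delta(B)}-1.$$

Here $\Delta(B)=\sum_{x\in B}\Delta_x\ge-1/2$, so $|w_B|\le1$. We have $F_{\alpha_B}=(1-\nu(B))^k$ and $e^{-1/2}(1+w_B)=e^{-(k-1)\nu(B)}$. These differ by at most $2/k$. Thus (7) gives, for all sets $B$ in our list,

$$\mathbb E_j\big|\langle w_B\rangle-w_B(\nu_j)\big|\le C\varepsilon.\tag{8}$$

*Step 4: the mixture must be nearly even.* We claim that

$$\mathbb E_j\langle z\rangle\le C\varepsilon\qquad(0\le j\le J).\tag{9}$$

For multinomial counts $N_x$ and any thresholds $t_x$, Mallows (1968) proved that $\Pr[\forall x:N_x\le t_x]\le\prod_x\Pr[N_x\le t_x]$. With $\omega(u)=u-\log(1+u)$, this gives

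$$F_{\beta_D}(\nu)\le\prod_{x\in D}(1-\nu(x))^{k-1}(1+u_x)\le\exp\Big(-\sum_{x\in D}\omega(u_x)\Big).$$

The function $\omega$ is convex, with $\omega'(1/(2r))=1/(2r+1)$ and $\omega''\ge4/25$ on $[0,3/2]$. Hence

$$\omega(u_x)\ge\omega\Big(\frac1{2r}\Big)+\frac{\Delta_x}{2r+1}+\frac2{25}\min\{1,\Delta_x^2\}.$$

Put $a=e^{-r^2\omega(1/(2r))}$ and $b=r/(2r+1)\le1/2$. Let $\bar w$ be the average of $w_B$ over the rows. Jensen's inequality gives $e^{-\sum_x\Delta_x/r}\le1+\bar w$. Therefore

$$F_{\beta_D}(\nu)\le a(1+\bar w)^be^{-2z/25}\le a(1+b\bar w)\Big(1-\frac z{25}\Big)\le a\Big(1+b\bar w-\frac z{50}\Big),\tag{10}$$

where the last step uses $1+b\bar w\ge1/2$. Taylor's formula gives $e^{-1/8}\le a\le e^{-1/8}+C/r$.

Next we bound $F_{\beta_D}(\nu_0)$ from below. The number $Y$ of labels from $D$ among $k$ draws from $\nu_0$ is binomial with mean at most $(r+1)/2$. Given $Y$, these labels are distinct with probability

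$$\prod_{0\le i<Y}(1-i/r^2)_+\ge e^{-\binom Y2/r^2}-Y^3/r^4,$$

because $0\le e^{-x}-(1-x)_+\le x^2$ for $x\ge0$. We have $\mathbb E\binom Y2\le(r+1)^2/8$ and $\mathbb EY^3\le Cr^3$. Jensen's inequality now gives $F_{\beta_D}(\nu_0)\ge a-C/r$.

Relabelling constants by $0$ cannot violate $\beta_D$, so the same bound holds for each $\nu_j$. Each $B_j$ meets each row exactly once, so $0\le\bar w(\nu_j)\le e^{\delta/(2r)}-1\le1/r$. Rewrite (10) as $z\le50(1-F_{\beta_D}/a+b\bar w)$. Integrating and using (7), (8) and $1/r\le\varepsilon$ proves (9).

*Step 5: a nearly even mixture is inaccurate.* Suppose that $\varepsilon\le\eta\rho$, and let $G$ be the event $\langle z\rangle\le\rho$. By (9) and Markov's inequality, $G$ has probability at least $1-C\eta\ge1/2$ under each hypothesis, once $\eta$ is small.

We have $w_{B_j}(\nu_j)=e^{\delta/2}-1\ge\delta/2$ and $w_{B_j}(\nu_0)=0$. By (8), for every $j\ge1$,

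$$\mathbb E_0\big[\mathbf 1_G(\Lambda_j-1)\langle w_{B_j}\rangle\big]=\mathbb E_j\big[\mathbf 1_G\langle w_{B_j}\rangle\big]-\mathbb E_0\big[\mathbf 1_G\langle w_{B_j}\rangle\big]\ge\frac\delta4-C\varepsilon.\tag{11}$$

On the other hand, for every $\nu$ and every $X$,

$$\frac1J\sum_j(\Lambda_j-1)w_{B_j}\le|v|\sqrt z+\Big(|M|+1+\frac1J\sum_j\Lambda_j\Big)z.\tag{12}$$

Indeed, if $|\Delta|>1$, then $z=1$ and (12) follows from $|w_{B_j}|\le1$. If $|\Delta|\le1$, use $0\le e^{-y}-1+y\le y^2$ for $y\ge-1/2$ to bound the left side by $-v^\top\Delta+\Delta^\top M\Delta$.

Integrate (12) against $\pi_X$, multiply by $\mathbf 1_G$ and apply $\mathbb E_0$. On $G$ we have $\langle z\rangle\le\rho$ and $\langle\sqrt z\rangle\le\sqrt\rho$. By (6) and $\mathbb E_0\Lambda_j=1$, the result is at most $C\rho$. Comparing with the average of (11) over $j$ gives $\delta/4\le C\eta\delta$, which is false for a sufficiently small absolute $\eta$. Hence $\varepsilon>\eta\rho=\eta^3r/s$. ∎

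**Proof of Proposition 3.** Since $x\log(e/x)\le1$ on $(0,1]$, we have $\Psi(l,s)\le C\sqrt{\log(e+l/s)/s}$ in both cases of its definition. The upper bound follows from (3) and the trivial bound $1$.

For the lower bound, Lemma 7 gives $s^{-1/2}\le CR$. We also have

$$\gamma(n)+\min\{1,k^2/N\}\le CR.\tag{13}$$

For $k=1$ this follows from $1/N\le s^{-1/2}$. For $k\ge2$ and $n\ge2N$, it follows from $R\ge\gamma(2N)\ge\max\{\gamma(n),\,1-e^{-k(k-1)/(4N)}\}$. In the remaining case $2k\sqrt{km}\le n<2N$, so both terms in (13) are at most $s^{-1/2}$.

Let $\lambda=\min\{k,\ s,\ \sqrt{s\log(e+l/s)}\}$. We claim that $\lambda/s\le CR$. This is immediate if $\lambda\le3(K+1)\sqrt s$. Otherwise take $r=\lfloor\lambda/3\rfloor\ge\lambda/6$. Then $K\sqrt s\le r\le\min\{k-1,s\}$. Moreover $\log(e+l/s)\ge36$, so

$$3r^2/s\le\tfrac13\log(e+l/s)\le\log(l/s).$$

Lemma 8 and (13) prove the claim. Finally, $k/s=k^2/m$, so

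$$\varrho\le s^{-1/2}+\min\{1,k^2/N\}+\lambda/s\le CR.\qquad∎$$
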